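# Mixing Times of Energy-guided Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-guided solvers for Entropic Optimal Transport (EOT) accept a general cost and sample the conditional plans by Langevin dynamics. We ask for which costs this sampler remains usable when the regularization $\varepsilon$ is small. The answer is given by an explicit number $\Delta\ge0$ that depends only on the cost and the domains. The worst-case sampling time is $e^{(\Delta+o(1))/\varepsilon}$, and no equicontinuous family of learned potentials lowers the exponent. The case $\Delta=0$ is Loeper's property, the synthetic form of the Ma–Trudinger–Wang condition from regularity theory. For smooth non-degenerate costs we prove a gap: if $\Delta=0$, then time $O(\log(1/\varepsilon))$ suffices for every source with bounded density, although the conditional plans need not be log-concave. For the latent-space cost $\frac12|x-G(z)|^2$ with an injective generator $G$, the exponent is positive unless the range of $G$ is convex.

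## 1 Introduction

Continuous EOT solvers are used to translate a source point $x$ into target samples $y$. Several of them represent the conditional plan by an unnormalized density and sample it by Langevin dynamics (Daniels et al., 2021; Mokrov et al., 2024). The solver of Mokrov et al. learns a single potential $f$ and uses the energy $(c(x,y)-f(y))/\varepsilon$. Two of its stated advantages are that the cost may be non-quadratic and that $\varepsilon$ may be small. Its guarantees, however, concern the equilibrium law, and the time needed to reach that law is left open.

Two intuitions conflict here. The parameter $\varepsilon$ is a temperature, and Langevin dynamics in a non-convex energy can be exponentially slow at low temperature. On the other hand, the conditional plans concentrate as $\varepsilon\to0$, and Daniels et al. (2021, §3) suggest that this should accelerate mixing. We show that the cost and the domains determine which intuition is correct.

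**Contributions.** We determine the small-$\varepsilon$ behaviour of the energy-guided sampler.

1. We compute the exact exponent $\Delta$ of its worst-case sampling time and show that changing the potential does not reduce it (§3.1).
2. For regular costs with $\Delta=0$, we bound the Poincaré and log-Sobolev constants of every conditional plan by its squared width, uniformly in $\varepsilon$ and in the source (§3.2).
3. We deduce that for regular costs the sampling time is either $O(\log(1/\varepsilon))$ for all bounded source densities, or exponential in $1/\varepsilon$ for some smooth positive one (§3.3).
4. We apply the criterion to latent-space and power costs, and show that the dependence on dimension in §3.2 is necessary (§5).

**Notations.** The sets $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Y\subset\mathbb R^{d_y}$ are closures of bounded connected open sets with Lipschitz boundary. The source $\mathbb P$ is a probability distribution on $\mathcal X$. The target $\mathbb Q$ is fixed and has a strictly positive $C^1$ density $q$ on $\mathcal Y$. The cost $c$ is $C^1$ near $\mathcal X\times\mathcal Y$ and *twisted*: for each $x\in\mathcal X$, the map
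$$p_x(y):=-\nabla_xc(x,y)$$
is injective on $\mathcal Y$. We put $K_x:=p_x(\mathcal Y)$ and $h_{x,x'}(y):=c(x,y)-c(x',y)$. Total variation and the 1-Wasserstein distance are denoted by $\mathrm{TV}$ and $\mathbb W_1$. Throughout, $0<\varepsilon\le1$.

## 2 Background

### 2.1 Optimal transport

**Entropic plans.** The EOT plan $\pi_\varepsilon$ minimizes $\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mathbb P\times\mathbb Q)$ over couplings of $\mathbb P$ and $\mathbb Q$. Its density with respect to $\mathbb P\times\mathbb Q$ is $e^{(u_\varepsilon(x)+v_\varepsilon(y)-c(x,y))/\varepsilon}$, where
$$e^{-v_\varepsilon(y)/\varepsilon}=\int e^{(u_\varepsilon(x')-c(x',y))/\varepsilon}\,d\mathbb P(x'),$$
and symmetrically for $u_\varepsilon$ (Nutz, 2021). Both functions inherit the Lipschitz constant of $c$. With $dw:=e^{u_\varepsilon/\varepsilon}d\mathbb P$, the conditional plan at any $x\in\mathcal X$ is
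$$\frac{d\pi_\varepsilon(y|x)}{dy}\ \propto\ q(y)\Big(\int e^{h_{x,x'}(y)/\varepsilon}\,dw(x')\Big)^{-1}.\tag{1}$$

**Loeper's property.** The cost has *Loeper's property* if, for all $x,x'\in\mathcal X$, the set $K_x$ is convex and $h_{x,x'}\circ p_x^{-1}$ has convex sublevel sets. For $C^4$ bi-twisted non-degenerate costs on mutually $c$-convex domains, this is equivalent to the weak Ma–Trudinger–Wang (MTW) condition
$$\frac{d^2}{ds^2}\,\xi^\top\nabla^2_{xx}c\big(x,p_x^{-1}(p+s\eta)\big)\,\xi\le0\qquad\text{whenever }\xi\perp\eta,$$
which governs the continuity of optimal maps (Ma et al., 2005; Loeper, 2009; Kim & McCann, 2010). Our proofs do not use this equivalence.

### 2.2 The energy-guided sampler

For $f\in C(\mathcal Y)$, let $E^f_x:=c(x,\cdot)-f$, and let $\mu_x^f$ have density proportional to $e^{-E_x^f/\varepsilon}$ on $\mathcal Y$. The optimal potential of Mokrov et al. (2024) is $f_\varepsilon^*=v_\varepsilon+\varepsilon\log q$. It satisfies $\mu_x^{f_\varepsilon^*}=\pi_\varepsilon(\cdot|x)$. We study the continuous-time sampler
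$$dY_t=-\nabla E_x^f(Y_t)\,dt+\sqrt{2\varepsilon}\,d\mathsf W_t,\qquad Y_0\sim\rho_0,\tag{2}$$
reflected at $\partial\mathcal Y$. Formally, it is the reversible process with Dirichlet form $\varepsilon\int|\nabla g|^2d\mu_x^f$ on $H^1$, which is defined for every continuous $f$. In their Algorithm 1, $n$ steps of size $\eta$ correspond to $t=n\eta/(2\varepsilon)$.

The initial density $\rho_0$ is fixed, bounded and positive on $\mathcal Y$. We write $\pi^f_{\varepsilon,t}$ for the law of $(x,Y_t)$ when $x\sim\mathbb P$. This is the plan that the sampler outputs.

For $\mu=\pi_\varepsilon(\cdot|x)$, the *relaxation time* $\tau_\varepsilon(x)$ and the *log-Sobolev time* $\tau^{\rm LS}_\varepsilon(x)$ are the least constants such that, for all Lipschitz $g$,
$$\mathrm{Var}_\mu(g)\le\tau_\varepsilon(x)\,\varepsilon\!\int|\nabla g|^2d\mu,\qquad \mathrm{Ent}_\mu(g^2)\le2\tau_\varepsilon^{\rm LS}(x)\,\varepsilon\!\int|\nabla g|^2d\mu .$$
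Along (2) with $f=f^*_\varepsilon$, the $\chi^2$ and KL divergences from $\mu$ contract by the factors $e^{-2t/\tau_\varepsilon(x)}$ and $e^{-2t/\tau^{\rm LS}_\varepsilon(x)}$, respectively (Bakry et al., 2014, Ch. 4–5).

## 3 Mixing of the energy-guided sampler

We first find the exponential rate for a general twisted cost (§3.1). We then prove functional inequalities for the case where this rate vanishes (§3.2) and convert them into a sampling guarantee (§3.3). The proofs are in Appendix B.

### 3.1 The exact exponent

For $x\in\mathcal X$ and $y_0,y_1\in\mathcal Y$, define
$$R_{x,y_0,y_1}(y):=\max_{x'\in\mathcal X}\Big[h_{x,x'}(y)-\max\{h_{x,x'}(y_0),h_{x,x'}(y_1)\}\Big].$$
This function is continuous and nonnegative, and it vanishes at $y_0$ and $y_1$. The *barrier of the cost* is
$$\Delta:=\sup_{x,y_0,y_1}\ \inf_\gamma\ \max_{0\le s\le1}R_{x,y_0,y_1}(\gamma_s),$$
where $\gamma$ ranges over continuous paths in $\mathcal Y$ from $y_0$ to $y_1$.

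**Theorem 1 (Exponent of the sampling time).**

(i) *Let $\Delta'>\Delta$. There is $C$ such that $\tau_\varepsilon(x)\le Ce^{\Delta'/\varepsilon}$ for all $\mathbb P,x,\varepsilon$. If $t_\varepsilon\ge e^{\Delta'/\varepsilon}$, then $\mathrm{TV}(\pi^{f^*_\varepsilon}_{\varepsilon,t_\varepsilon},\pi_\varepsilon)\to0$ as $\varepsilon\to0$, uniformly in $\mathbb P$.*

(ii) *Let $0<\Delta'<\Delta$. There are a source $\mathbb P$ with smooth positive density on $\mathcal X$ and a set $N$ with $\mathbb P(N)>0$ such that $\tau_\varepsilon\ge e^{\Delta'/\varepsilon}$ on $N$ for all small $\varepsilon$.*

(iii) *For the source in (ii), every equicontinuous family $(f_\varepsilon)$ and all times $t_\varepsilon\le e^{\Delta'/\varepsilon}$,*
$$\liminf_{\varepsilon\to0}\ \mathbb W_1\big(\pi^{f_\varepsilon}_{\varepsilon,t_\varepsilon},\pi_\varepsilon\big)>0.$$

Part (iii) concerns short-run training, in which the potential is fitted to the output of an unconverged chain. Such a potential might be expected to compensate for poor mixing. When $\Delta>0$, it cannot do so for every source while its Lipschitz constant stays bounded.

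The next statement identifies the costs with no barrier. It restates the known link between Loeper's property and connectedness of contact sets (Loeper, 2009; Villani, 2009, Ch. 12).

**Proposition 1 (Costs with zero barrier).** *$\Delta=0$ if and only if $c$ has Loeper's property.*

### 3.2 Functional inequalities for conditional plans

When $\Delta=0$, Theorem 1 gives only the bound $e^{o(1/\varepsilon)}$. The absence of energy barriers does not itself imply fast mixing. For example, in dimension $d\ge3$, take the equal mixture of the uniform laws on concentric balls of radii $1$ and $s$. Its density has convex superlevel sets, yet its Poincaré constant is at least of order $s^{2-d}$. We show that conditional plans cannot degenerate in this way.

We call the cost *regular with constant $B\ge1$* if $d_x=d_y=d$ and the following hold.

- It extends to a $C^3$ function on $\mathbb R^d\times\mathbb R^d$ that vanishes for $|x|\ge B$ and whose derivatives of orders 1 to 3 have operator norm at most $B$.
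- For all $x,x'\in\mathcal X$ and $y,y'\in\mathcal Y$,
$$|\nabla_xc(x,y)-\nabla_xc(x,y')|\ge\frac{|y-y'|}{B},\qquad|\nabla_yc(x,y)-\nabla_yc(x',y)|\ge\frac{|x-x'|}{B}.$$

By compactness and a cutoff, every bi-twisted $C^3$ cost with invertible $\nabla^2_{xy}c$ is regular for some $B$. We write $C_B$ for constants depending only on $B$, and put $\kappa:=d+\|\nabla\log q\|_\infty$.

For $Y\sim\pi_\varepsilon(\cdot|x)$, let $p=p_x(Y)$ and $\bar p=\mathbb Ep$. Define
$$\sigma_x^2:=\mathbb E|p-\bar p|^2,\qquad r_x:=\min\{r>0:\ \mathbb Ee^{|p-\bar p|^2/r^2}\le2\}.$$
Since $p_x$ is bi-Lipschitz, both numbers measure the width of the conditional plan.

**Theorem 2 (Width controls relaxation).** *Let $c$ be regular and $\Delta=0$. For all $\mathbb P$, $x$ and $\varepsilon$,*
$$\frac{\sigma_x^2}{dB^2}\le\varepsilon\,\tau_\varepsilon(x)\le\Theta(\sigma_x)\,\sigma_x^2,\qquad\varepsilon\,\tau^{\rm LS}_\varepsilon(x)\le\Theta(r_x)\,r_x^2,$$
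*where $\Theta(s)=C_B$ if $s\le1/(C_B\kappa)$, and $\Theta(s)=e^{C_B\kappa}$ otherwise.*

In particular, the Poincaré and log-Sobolev constants of all conditional plans are bounded uniformly in $\varepsilon$, $x$ and $\mathbb P$. The source may be discrete or singular. The exponential factor for wide conditional plans is necessary (§5.3).

The proof rests on a cancellation. Along lines in $K_x$, Loeper's property gives $h''\ge-\Lambda|h'|$ for a constant $\Lambda$. The second derivative of $V=\log\int e^{h/\varepsilon}dw$ also contains a variance, and completing the square gives
$$V''\ge-\Lambda|V'|-\Lambda^2/4.\tag{3}$$
The parameter $\varepsilon$ does not appear in (3).

### 3.3 Logarithmic sampling time

Suppose that $\mathbb P$ has a bounded density, extended by zero to $\mathbb R^d$. Put
$$J_i:=\int_{e_i^\perp}\operatorname*{ess\,sup}_{s\in\mathbb R}\frac{d\mathbb P}{dx}(z+se_i)\,dz,\qquad J:=\sum_{i=1}^dJ_i<\infty .$$
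For the uniform law on the unit cube, $J=d$.

**Theorem 3 (Fast sampling).** *Let $c$ be regular, let $\Delta=0$, and let $\mathbb P$ have a bounded density.*

(i) *For all $\varepsilon$ and all $\delta\in(0,1)$,*
$$\int\tau_\varepsilon\,d\mathbb P\le e^{C_B\kappa}J,\qquad\mathbb P\Big\{\tau_\varepsilon^{\rm LS}>e^{C_B\kappa}\,\frac{dJ}{\delta}\Big\}\le\delta.$$
*If $\varepsilon\le\delta/(C_B\kappa^2dJ)$, the factor $e^{C_B\kappa}$ in the second bound can be replaced by $C_B$.*

(ii) *There is $C$, independent of $\varepsilon$ and $t$, such that*
$$\mathrm{TV}\big(\pi^{f_\varepsilon^*}_{\varepsilon,t},\pi_\varepsilon\big)\le\frac{C\log(e/\varepsilon)}{t}.$$

The source density need not be bounded below, so the unregularized optimal map may be discontinuous. Theorems 1 and 3, together with Proposition 1, give our main conclusion.

**Corollary 1 (Dichotomy).** *For a regular cost, the following are equivalent.*

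(a) *The cost has Loeper's property.*

(b) *For every source with bounded density, $\mathrm{TV}(\pi^{f^*_\varepsilon}_{\varepsilon,t_\varepsilon},\pi_\varepsilon)\to0$ whenever $t_\varepsilon/\log(1/\varepsilon)\to\infty$.*

(c) *For every source with smooth positive density, there are an equicontinuous family $(f_\varepsilon)$ and times $t_\varepsilon\le e^{o(1/\varepsilon)}$ such that $\mathbb W_1(\pi^{f_\varepsilon}_{\varepsilon,t_\varepsilon},\pi_\varepsilon)\to0$.*

## 4 Related works

We discuss results on entropic plans first, and then the geometric and probabilistic ideas that we use.

### 4.1 Sampling and functional inequalities for EOT

Mokrov et al. (2024) and Dyachenko et al. (2026) bound the statistical error of the equilibrium plan associated with a learned potential. Conforti et al. (2023) study a different Langevin dynamics, which evolves a whole coupling. Chiarini et al. (2024) obtain Sinkhorn rates that are polynomial in $\varepsilon$ for many non-quadratic costs by bounding conditional covariances. Such bounds do not control relaxation times, as Theorem 1 shows.

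The closest positive results are those of Chewi & Pooladian (2023) and Conforti (2024). Their convexity estimates for entropic potentials yield functional inequalities for conditional plans. Our results differ in two ways.

1. Those works treat the quadratic cost on $\mathbb R^d$, under strong or weak log-concavity of one marginal and a Hessian bound on the other. We work on compact domains, with any positive $C^1$ target density and any bounded source density.
2. We cover every regular cost for which subexponential sampling holds for all smooth positive sources, and we compute the exponent for the remaining twisted costs.

### 4.2 MTW geometry, metastability and isoperimetry

At $\varepsilon=0$, Loeper's property is known to make local minima of $E^f_x$ global for $c$-concave $f$ (Loeper, 2009; Guillen & Kitagawa, 2015). The inequality $h''\ge-\Lambda|h'|$ is also a known tool (Villani, 2009, Ch. 12). Under the stronger condition of nonnegative cross-curvature, $h$ is convex in $p$ (Figalli et al., 2011). Our slow source follows Loeper's method of perturbing a badly behaved potential.

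Holley et al. (1989) identified the low-temperature spectral gap exponent of a fixed energy with its critical depth. Theorem 1(i)–(ii) adapts this principle and solves the resulting optimization over sources.

For log-concave measures, the bounds of Theorem 2 are due to Kannan et al. (1995) and Bobkov (1999), and we use their localization method. These bounds do not extend to general quasiconcave densities; see Chandrasekaran et al. (2009) for the limits of convexity-based isoperimetry. To our knowledge, inequality (3), its use in localization, and the resulting dichotomy are new.

## 5 Illustrations

We give three examples. The computations are in Appendix C.

### 5.1 Latent-space costs

Let $c(x,z)=\frac12|x-G(z)|^2$, as in the image experiments of Mokrov et al. (2024). Assume that $G$ is $C^1$ and injective on the latent set $\mathcal Y$, and that $\mathcal X$ is a ball of radius $\varrho$. For the range $M=G(\mathcal Y)$, put
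$$\mathrm{bend}(M):=\sup_{a,b\in M}\ \inf_\gamma\ \max_s\ \mathrm{dist}(\gamma_s,[a,b]),$$
where $\gamma$ joins $a$ to $b$ inside $M$. Then
$$\varrho\,\mathrm{bend}(M)\le\Delta\le2\varrho\,\mathrm{bend}(M),$$
and $\Delta=0$ exactly when $M$ is convex. Thus a non-convex range makes the sampler exponentially slow for some smooth source, even if the latent law is a Gaussian restricted to a ball. Taking $G=\mathrm{id}$ shows that, for the quadratic cost, the criterion is convexity of $\mathcal Y$.

### 5.2 Power costs

Let $c(x,y)=|x-y|^\theta/\theta$ with $\theta>1$ and $d\ge2$, and suppose that the interiors of $\mathcal X$ and $\mathcal Y$ meet. Then $\Delta>0$ for every $\theta\ne2$.

### 5.3 Dependence on dimension

Let $c(x,y)=-\log(1+\langle x,y\rangle)$, let $d\ge3$, and take
$$\mathcal X=\{|x|\le\tfrac12\},\qquad\mathcal Y=\{(s,y')\in\mathbb R\times\mathbb R^{d-1}:\ |s|\le1,\ |y'|\le\tfrac12(1+\tfrac s4)\},$$
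with $\mathbb Q$ uniform. This cost has $\Delta=0$ and is regular with $B$ independent of $d$. Nevertheless, for $\varepsilon=2/(d-1)$ and a suitable smooth positive source,
$$\varepsilon\,\tau_\varepsilon(0)\ge\tfrac1{32}(1.008)^{(d-1)/2}.$$
Hence the factor $e^{C_B\kappa}$ in Theorem 2 cannot be made subexponential in $d$.

## 6 Discussion

For regular costs, the condition that governs continuity of optimal maps also decides whether entropic conditional plans can always be sampled quickly by Langevin dynamics. The barrier depends only on the cost and the domains, so it can be examined before training.

The main **limitations** are that we work in continuous time and on compact domains. We do not bound discretization error. The fast bounds concern the optimal potential, and a uniform error of size $a\varepsilon$ in it can multiply relaxation times by up to $e^{2a}$. The slow bounds concern a worst-case source and an initialization that does not depend on $x$. They do not exclude good performance on a particular dataset or with an encoder-based initialization.

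## A Extended background

### A.1 The unregularized limit

For $f\in C(\mathcal Y)$, let $f^c(x):=\min E_x^f$ and $\Gamma_f:=\{(x,y):E^f_x(y)=f^c(x)\}$. We call $f$ a *Kantorovich potential* for $\mathbb P$ if some coupling of $\mathbb P$ and $\mathbb Q$ is concentrated on $\Gamma_f$. By duality, such an $f$ exists, and a coupling is optimal exactly when it is concentrated on $\Gamma_f$ (Villani, 2009, Thm. 5.10). The following facts are standard; see Nutz & Wiesel (2022) for general convergence results.

**Lemma 1.** *Up to additive constants, the Kantorovich potential $f_{\mathbb P}$ is unique, and $\mathbb P\mapsto f_{\mathbb P}$ is continuous from the weak to the uniform topology. If $\mathbb P$ has a positive density on $\mathcal X$, the optimal coupling is unique and has the form $\pi_0=(\mathrm{id},T)_\#\mathbb P$. In that case, $\pi_\varepsilon\to\pi_0$ weakly and $f_\varepsilon^*\to f_{\mathbb P}$ uniformly, up to constants.*

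*Proof.* Let $f$ be a Kantorovich potential. The compact set $\Gamma_f$ projects onto $\mathcal Y$, so $f=\min_x[c(x,\cdot)-f^c(x)]$ has the Lipschitz constant of $c$. For any fixed optimal coupling, $\nabla f(y)=\nabla_yc(x,y)$ almost surely. This determines $f$ up to a constant. Continuity follows by extracting limits of potentials and optimal couplings in the identity $\int(c-f-f^c)\,d\pi=0$.

Now let $\mathbb P$ have a positive density. For almost every $x$, the relation $(x,y)\in\Gamma_f$ implies $\nabla f^c(x)=\nabla_xc(x,y)$, which determines $y=T(x)$.

Finally, normalize $v_\varepsilon$ and take a subsequential limit $(u,v,\pi)$ of $(u_\varepsilon,v_\varepsilon,\pi_\varepsilon)$. Since $\pi_\varepsilon$ has mass one and $\mathbb P\times\mathbb Q$ has full support, $u+v\le c$. The form of the density shows that $\pi$ does not charge the open set $\{u+v<c\}$. Hence $\pi$ is concentrated on $\Gamma_v$, and uniqueness finishes the proof. ∎

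### A.2 Localization

We use the following result of Lovász & Simonovits (1993); see also Kannan et al. (1995, Lemma 2.1).

**Localization lemma.** *Let $F_1,F_2$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. There are $a,b\in\mathbb R^d$ and an affine $l:[0,1]\to[0,\infty)$ such that*
$$\int_0^1F_j((1-s)a+sb)\,l(s)^{d-1}ds>0,\qquad j=1,2.$$

The lemma also holds for bounded lower semicontinuous functions on a convex body $K$, with $a\ne b$ in $K$. To see this, replace $F_j$ by $\min(F_j,0)$ on $\partial K$ and by $0$ outside $K$. This preserves lower semicontinuity. Apply the lemma and intersect the segment with $K$. If $a=b$, both functions are positive near $a$, so any short segment there will do.

## B Proofs

### B.1 Proof of Theorem 1

**Part (i).** Let $E:=\varepsilon\log\int e^{h_{x,x'}/\varepsilon}dw(x')$. By (1), the conditional plan has density proportional to $qe^{-E/\varepsilon}$. The functions $E$ are Lipschitz uniformly in $\mathbb P,x,\varepsilon$.

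Fix $\delta>0$. Cover $\mathcal Y$ by finitely many relatively open sets $U_j$, each bi-Lipschitz equivalent to a ball or a half-ball, on which every such $E$ oscillates by at most $\delta$. Each $U_j$ satisfies a Poincaré inequality for Lebesgue measure.

Let $y_0$ minimize $E$, say $y_0\in U_1$, and let $y_1\in U_j$. Choose a path between them on which $R_{x,y_0,y_1}\le\Delta+\delta$. Exponentiating and integrating against $w$ gives
$$e^{E(\gamma_s)/\varepsilon}\le e^{(\Delta+\delta)/\varepsilon}\big(e^{E(y_0)/\varepsilon}+e^{E(y_1)/\varepsilon}\big)\le2e^{(E(y_1)+\Delta+\delta)/\varepsilon}.$$
The sets that meet the path contain a chain of distinct, consecutively overlapping sets from $U_1$ to $U_j$. Let $\Omega$ be its union, and let $\bar g$ be the Lebesgue mean of $g$ on $U_1$. Chaining the local inequalities gives $\int_{U_j}|g-\bar g|^2\le C_\delta\int_\Omega|\nabla g|^2$. The constant is uniform because there are only finitely many chains. Inserting the weights, we obtain
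$$\int_{U_j}|g-\bar g|^2e^{-E/\varepsilon}\le2C_\delta\,e^{(\Delta+3\delta)/\varepsilon}\int_{\mathcal Y}|\nabla g|^2e^{-E/\varepsilon}.$$
Sum over $j$ and use the upper and lower bounds on $q$. This gives $\varepsilon\tau_\varepsilon(x)\le C'_\delta e^{(\Delta+3\delta)/\varepsilon}$. Choose $3\delta<\Delta'-\Delta$. The initial $\chi^2$ divergence is at most $e^{C/\varepsilon}$, so both claims follow.

**Construction of the source.** Choose $x_0,y_0,y_1$ such that $R:=R_{x_0,y_0,y_1}$ satisfies $b:=\inf_\gamma\max_sR(\gamma_s)>\Delta'$. Put $\delta:=(b-\Delta')/16$ and
$$f_0:=c(x_0,\cdot)-R=\min_{x'\in\mathcal X}\big[c(x',\cdot)+\max_ih_{x_0,x'}(y_i)\big].$$
Let $S(y)$ be a Borel choice of the minimizing $x'$. Then $(S(y),y)\in\Gamma_{f_0}$, so $f_0$ is a Kantorovich potential for $S_\#\mathbb Q$.

Smooth positive densities are weakly dense among distributions on $\mathcal X$. By Lemma 1, one of them, $\mathbb P$, satisfies $\|f_{\mathbb P}-f_0\|_\infty\le\delta$ for a suitable additive constant. Put
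$$N:=\{x\in\mathcal X:\ \|c(x,\cdot)-c(x_0,\cdot)\|_\infty<\delta\}.$$
This set is relatively open and nonempty, so $\mathbb P(N)>0$.

Let $O$ be the component of $y_0$ in $\{R<b\}$. It is path connected, so $y_1\notin O$. It is also open and closed in $\{R<b\}$. Hence
$$Z_0:=\{R\le b-\delta\}\cap O,\qquad Z_1:=\{R\le b-\delta\}\setminus O$$
are disjoint compact sets. Fix a Lipschitz function $g:\mathcal Y\to[0,1]$ that equals $i$ near $Z_i$. The sets $A_i:=Z_i\cap\{R\le\delta\}$ contain relative neighbourhoods of $y_i$, so they have positive volume.

If $x\in N$ and $\|f-f_{\mathbb P}\|_\infty\le\delta$, then $E=E_x^f$ satisfies $\|E-R\|_\infty\le3\delta$. Consequently,
$$E\ge-3\delta,\qquad\sup_{A_i}E\le4\delta,\qquad\int|\nabla g|^2e^{-E/\varepsilon}\le Ce^{-(b-4\delta)/\varepsilon}.\tag{4}$$

**Part (ii).** By Lemma 1, (4) applies to $f^*_\varepsilon$ for small $\varepsilon$. Let $\mu=\pi_\varepsilon(\cdot|x)$ and $Z:=\int e^{-E/\varepsilon}\le Ce^{3\delta/\varepsilon}$. Then
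$$\mathrm{Var}_\mu(g)\ge\mu(A_0)\mu(A_1)\ge\frac{e^{-8\delta/\varepsilon}}{CZ^2}.$$
Together with (4), this yields $\tau_\varepsilon(x)\ge C^{-1}e^{(b-15\delta)/\varepsilon}=C^{-1}e^{(\Delta'+\delta)/\varepsilon}$.

**Part (iii).** For a continuous energy $E$, let $\mathsf M_t$ be the joint distribution of $(Y_0,Y_t)$ when (2) starts from the unnormalized measure $e^{-E/\varepsilon}dy$. Both of its marginals equal $e^{-E/\varepsilon}dy$. Reversibility and the spectral theorem give
$$\int(g(y)-g(y'))^2\,d\mathsf M_t\le2t\varepsilon\int|\nabla g|^2e^{-E/\varepsilon}.\tag{5}$$
For the process started from $\rho_0$, any Borel set $A$ and any $\psi\ge0$,
$$\mathbb E\big[1_A(Y_0)\,\psi(Y_0,Y_t)\big]\le\|\rho_0\|_\infty\,e^{\sup_AE/\varepsilon}\int\psi\,d\mathsf M_t.\tag{6}$$

Suppose that the distance in (iii) tends to zero along a sequence. After adding constants and passing to a subsequence, $f_\varepsilon\to f$ uniformly. The output plans converge to $\pi_0$ and have first marginal $\mathbb P$. Approximating $T$ in $L^1(\mathbb P)$ by continuous maps therefore gives $\int|y-T(x)|\,d\pi^{f_\varepsilon}_{\varepsilon,t_\varepsilon}\to0$. Along a further subsequence,
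$$Y_{t_\varepsilon}\to T(x)\ \text{ in probability, for $\mathbb P$-almost every }x.\tag{7}$$

We first show that $T(x)$ minimizes $E_x^f$ whenever (7) holds. Suppose instead that $E_x^f(T(x))>f^c(x)+2\theta$ for some $\theta>0$. Let
$$A=\{E^f_x\le f^c(x)+\theta\},\qquad A'=\{E_x^f>f^c(x)+2\theta\}.$$
Apply (6) with $E=E_x^{f_\varepsilon}$ and $\psi=1_{A'}(y')$. It gives
$$\Pr(Y_0\in A,\ Y_{t_\varepsilon}\in A')\le Ce^{-(\theta-o(1))/\varepsilon}\to0.$$
By (7), the same probability tends to $\rho_0(A)>0$, a contradiction.

Thus $f$ is a Kantorovich potential, and by Lemma 1 we may take $f=f_{\mathbb P}$. Choose $x\in N$ satisfying (7). For small $\varepsilon$, (4)–(6) give
$$\mathbb E\big[1_{A_i}(Y_0)\,(g(Y_{t_\varepsilon})-i)^2\big]\le Ct_\varepsilon e^{-(b-8\delta)/\varepsilon}\to0,\qquad i=0,1.$$
The left side tends to $\rho_0(A_i)(g(T(x))-i)^2$. So $g(T(x))$ equals both $0$ and $1$, which is impossible. ∎

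### B.2 Proof of Proposition 1

Under Loeper's property, $R_{x,y_0,y_1}$ vanishes along the path $p_x^{-1}([p_x(y_0),p_x(y_1)])$. Hence $\Delta=0$.

Conversely, let $\Delta=0$, let $x$ be an interior point of $\mathcal X$, and write $R=R_{x,y_0,y_1}$. For each $\delta>0$, the component of $y_0$ in $\{R\le\delta\}$ is compact and contains $y_1$. These components are nested. Their intersection $\Sigma$ is therefore connected and contains both points, and $R=0$ on it.

For $y\in\Sigma$, take $x'=x+sz$ in the definition of $R$ and let $s\downarrow0$. This gives
$$\langle p_x(y),z\rangle\le\max_i\langle p_x(y_i),z\rangle\qquad\text{for every }z.$$
Thus $p_x(\Sigma)\subset[p_x(y_0),p_x(y_1)]$, and connectedness forces equality. Every point of this segment is therefore $p_x(y)$ for some $y$ with $R(y)=0$. This is Loeper's property at $x$. The last statement passes to boundary points $x$ by continuity and compactness of $\mathcal Y$. ∎

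### B.3 Proof of Theorem 2

The lower bound follows by applying the Poincaré inequality to the $d$ coordinates of $p_x$.

For the upper bounds, fix $x$. By Proposition 1, $K:=K_x$ is a convex body, and its diameter is at most $D:=2B$. The inverse $y(p)$ of $p_x$ is $C^2$ up to the boundary, with $\|\nabla y\|\le B$ and $\|\nabla^2y\|\le B^4$. The image $\mu$ of $\pi_\varepsilon(\cdot|x)$ under $p_x$ has density proportional to $e^{-V-U}$ on $K$, where
$$V(p)=\log\int e^{h_{x,x'}(y(p))/\varepsilon}dw(x'),\qquad U(p)=\log\frac{|\det\nabla^2_{xy}c(x,y(p))|}{q(y(p))}.$$
Differentiation gives $|\nabla U|\le L_0:=B^3\kappa$.

**Lemma 2.** *Inequality (3) holds along every unit-speed segment in $K$, with $\Lambda:=4B^7$.*

*Proof.* Let $x'\ne x$ and $h(p):=h_{x,x'}(y(p))$. Regularity and the chain rule give
$$|\nabla h|\ge B^{-2}|x-x'|,\qquad\|\nabla^2h\|\le2B^5|x-x'|.$$
At an interior point of $K$, let $\xi^\perp$ be the projection of a unit vector $\xi$ onto $(\nabla h)^\perp$. Then $\nabla^2h[\xi^\perp,\xi^\perp]\ge0$, because a function with convex sublevel sets has no strict local maximum inside a segment. Since $|\xi-\xi^\perp|=|\partial_\xi h|/|\nabla h|$,
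$$\partial_\xi^2h\ge-2\|\nabla^2h\|\,|\xi-\xi^\perp|\ge-\Lambda|\partial_\xi h|.$$
This extends to $\partial K$ by continuity, and it is trivial for $x'=x$.

Let $\langle\cdot\rangle$ denote the average over $x'$ with weight proportional to $e^{h/\varepsilon}dw$. Let $\varsigma$ be the corresponding standard deviation of $h'/\varepsilon$. Then $V'=\langle h'\rangle/\varepsilon$ and $\langle|h'|\rangle/\varepsilon\le|V'|+\varsigma$. Hence
$$V''=\frac{\langle h''\rangle}{\varepsilon}+\varsigma^2\ge-\Lambda|V'|-\Lambda\varsigma+\varsigma^2\ge-\Lambda|V'|-\frac{\Lambda^2}4.\qquad∎$$

A *needle* is a probability measure $\nu$ on an open segment of $K$ whose density in arclength has the form
$$\rho=e^{-W}\propto l^{d-1}e^{-V-U},$$
with $l$ affine and positive. Its *hazard rate* is $H(s):=\rho(s)/\nu((s,\infty))$. Log-concave densities have increasing hazard rates, and the next lemma is our substitute for this fact. Put
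$$\alpha:=e^{-\Lambda D},\qquad k:=d\Lambda^2/4,\qquad L:=(2L_0+kD)/\alpha .$$

**Lemma 3.** *For every needle and all $s\le s'$ in its segment,*
$$H(s')\ge\max\{\alpha H(s)-L,\ \alpha e^{-LD}H(s)\}.$$

*Proof.* Let $j:=l'/l$ and $z:=V'-(d-1)j$, so that $|W'-z|\le L_0$. By Lemma 2,
$$z'=V''+(d-1)j^2\ge-\Lambda|z|+(d-1)(j^2-\Lambda|j|)-\Lambda^2/4\ge-\Lambda|z|-k.$$

If $W'<H(s)$ on $[s,s']$, the identity $H'=H(H-W')$ shows that $H(s')\ge H(s)$, and we are done.

Otherwise, $W'(u)\ge H(s)$ for some $u\in[s,s']$. The function
$$\zeta(\theta):=H(s)e^{-\Lambda\theta}-(L_0+k\theta)e^{\Lambda\theta},\qquad\theta\ge0,$$
satisfies $\zeta(0)\le z(u)$ and $\zeta'\le-\Lambda|\zeta|-k$. By ODE comparison, $z(u+\theta)\ge\zeta(\theta)$. Thus $W'\ge\alpha H(s)-L$ everywhere to the right of $s'$, and
$$\frac1{H(s')}\le\int_0^De^{-(\alpha H(s)-L)\theta}\,d\theta.$$
Both bounds follow. ∎

For $r>0$, set $\omega(r):=2/\alpha$ if $60Lr\le\alpha$, and $\omega(r):=e^{LD}/\alpha$ otherwise. Lemma 3 implies
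$$H(s)\ge\frac1{30r}\quad\Longrightarrow\quad H(s')\ge\frac{H(s)}{\omega(r)}\quad\text{for all }s'\ge s.\tag{8}$$

**Lemma 4.** *Let $(\beta,r)$ be either $(0,\sigma_x)$ or $(\frac12,r_x)$. If $g\ge0$ is Lipschitz on $K$ and $\mu(g>0)\le a\le\frac12$ with $a>0$, then*
$$\int|\nabla g|\,d\mu\ge I\int g\,d\mu,\qquad I:=\frac{\log^\beta(1/a)}{120\,r\,\omega(r)}.$$

*Proof.* By extending $g$ to $\mathbb R^d$, mollifying $(g-\delta)_+$ and letting $\delta\downarrow0$, we may assume that $g$ is $C^1$ and $\mu(\operatorname{supp}g)\le a$.

*Reduction to a needle.* Let $\Phi=|p-\bar p|^2/r^2$ if $\beta=0$, and $\Phi=e^{|p-\bar p|^2/r^2}-1$ if $\beta=\frac12$. In both cases $\int\Phi\,d\mu\le1$. If the claim fails, the lower semicontinuous functions
$$Ig-|\nabla g|\qquad\text{and}\qquad8-\Phi-\tfrac6a1_{\operatorname{supp}g}$$
have positive $\mu$-integrals. Multiply them by $e^{-V-U}$ and apply localization. We obtain a needle $\nu$ with
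$$\int|g'|\,d\nu<I\int g\,d\nu,\qquad\int\Phi\,d\nu<8,\qquad\nu(g>0)<\frac{4a}3\le\frac23.\tag{9}$$
Place the origin of arclength at the projection of $\bar p$ onto the line of the needle. Then $\int s^2d\nu<8r^2$, so $\nu(|s|\ge6r)<\frac14$. The lower quartile $s_0$ and the median $s_1$ therefore lie in $(-6r,6r)$.

*A lower bound on the density.* Let $m(s):=\min\{\nu((-\infty,s)),\nu((s,\infty))\}$. We claim that
$$\rho(s)\ge\frac{m(s)\log^\beta(1/m(s))}{30\,r\,\omega(r)}.\tag{10}$$
After reversing the orientation if necessary, we may assume $s\ge s_1$. Then $\rho(s)=m(s)H(s)$.

Let $\beta=0$. Since $\int_{s_0}^{s_1}H=\log\frac32>0.4$, some point of $[s_0,s_1]$ has $H\ge1/(30r)$. Now (8) gives (10).

Let $\beta=\frac12$, and put $\ell:=\log(1/m(s))\ge\log2$. Markov's inequality and (9) give $s\le r\sqrt{\ell+\log9}$. Hence $s-s_0\le10r\sqrt\ell$. Also,
$$\int_{s_0}^sH=\ell-\log\tfrac43\ge\ell/2.$$
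Some point of $[s_0,s]$ therefore has $H\ge\sqrt\ell/(20r)\ge1/(30r)$. Again (8) gives (10).

*Conclusion.* Fix $\theta>0$ with $n:=\nu(g>\theta)>0$. By (9), $n<4a/3\le2/3$. The complement of the interval $\{m\ge n/4\}$ has measure $n/2<\min(n,1-n)$. So this interval meets both $\{g>\theta\}$ and $\{g\le\theta\}$, and it contains a point where $g=\theta$. Since $m\log^\beta(1/m)$ increases on $(0,\frac12]$, (10) gives $\rho\ge In$ at that point. By the coarea formula,
$$\int|g'|\,d\nu=\int_0^\infty\sum_{s:\,g(s)=\theta}\rho(s)\,d\theta\ge I\int_0^\infty\nu(g>\theta)\,d\theta=I\int g\,d\nu.$$
This contradicts (9). ∎

We now finish the proof of the theorem. Apply Lemma 4 to $g^2$ and use the Cauchy–Schwarz inequality. With $b:=(240\,r\,\omega(r))^2$, we obtain, for Lipschitz $g\ge0$,
$$\log^{2\beta}(1/a)\int g^2d\mu\le b\int|\nabla g|^2d\mu\qquad\text{whenever }\mu(g>0)\le a\le\tfrac12.\tag{11}$$
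For a general Lipschitz $g$, apply (11) to the positive and negative parts of $g$ minus a median. This gives the Poincaré inequality for $\mu$, with constant $b$ if $\beta=0$ and $b/\log2$ if $\beta=\frac12$.

For the log-Sobolev inequality, take $\beta=\frac12$ and use the standard truncation argument. Suppose $\int g^2d\mu=1$. For $n\ge1$, apply (11) with $a=4^{-n}$ to $\min\{(|g|-2^n)_+,2^n\}$. This gives
$$n4^n\log4\ \mu(|g|\ge2^{n+1})\le b\int_{\{2^n<|g|<2^{n+1}\}}|\nabla g|^2d\mu.$$
Therefore
$$\int g^2\log g^2\,d\mu\le\log16+\sum_{n\ge1}(n+2)4^{n+2}\log4\ \mu(|g|\ge2^{n+1})\le\log16+48b\int|\nabla g|^2d\mu.$$
Rothaus' lemma states that $\mathrm{Ent}_\mu(g^2)\le\mathrm{Ent}_\mu((g-\int g\,d\mu)^2)+2\mathrm{Var}_\mu(g)$ (Bakry et al., 2014, Lemma 5.1.4). Combining it with the last display and the Poincaré inequality gives $\mathrm{Ent}_\mu(g^2)\le55b\int|\nabla g|^2d\mu$ for every Lipschitz $g$.

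Returning to the variable $y$ multiplies these constants by at most $B^2$. Since $\alpha$ and $D$ depend only on $B$, and $L\le C_B\kappa$, the theorem follows. ∎

### B.4 Proof of Theorem 3

**Part (i).** We show that most conditional plans have width $O(\sqrt\varepsilon)$. Using the extension of $c$, define for every $x\in\mathbb R^d$
$$\varphi(x):=\varepsilon\log\int_{\mathcal Y}e^{(f_\varepsilon^*(y)-c(x,y))/\varepsilon}dy.$$
Let $\mathbb E_x$ denote expectation under the corresponding Gibbs law. Put $p_i:=-\partial_{x_i}c(x,Y)$ and $a_i(x):=\mathrm{Var}_x(p_i)/\varepsilon$. Differentiation gives the usual identities
$$\partial_i\varphi=\bar p_i,\qquad\partial_i^2\varphi=a_i-\mathbb E_x\,\partial^2_{x_i}c(x,Y).$$
For $|x|\ge B$, the cost vanishes and $\varphi$ is constant. Hence, on every line parallel to $e_i$,
$$\int_{\mathbb R}a_i(x+se_i)\,ds\le2B^2.\tag{12}$$
By Fubini's theorem, $\int\sigma_x^2\,d\mathbb P\le2B^2J\varepsilon$. Theorem 2 now gives the bound on $\int\tau_\varepsilon\,d\mathbb P$.

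Let $M_i(x)$ be the uncentered Hardy–Littlewood maximal function of $a_i$ along the line $x+\mathbb Re_i$. Taylor's formula gives
$$\varphi(x+se_i)-\varphi(x)-s\bar p_i\le(M_i(x)+B)s^2/2.$$
We also have
$$e^{(\varphi(x+se_i)-\varphi(x))/\varepsilon}=\mathbb E_x\,e^{(c(x,Y)-c(x+se_i,Y))/\varepsilon}\ge\mathbb E_x\,e^{(sp_i-Bs^2/2)/\varepsilon}.$$
Put $s=\varepsilon\lambda$ and $\theta_i:=\varepsilon(M_i(x)+2B)$. The two inequalities yield
$$\mathbb E_x\,e^{\lambda(p_i-\bar p_i)}\le e^{\theta_i\lambda^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$
Averaging over a centered Gaussian $\lambda$ of variance $1/(2\theta_i)$ gives $\mathbb E_xe^{(p_i-\bar p_i)^2/(4\theta_i)}\le\sqrt2$. By convexity of the exponential, $r_x^2\le4\sum_i\theta_i$.

On a line, the maximal inequality states that $|\{M_i>s\}|\le2\|a_i\|_{L^1}/s$. With (12), it gives $\mathbb P(M_i>s)\le4B^2J_i/s$. By a union bound, $\sum_iM_i\le4dB^2J/\delta$ outside a set of $\mathbb P$-measure at most $\delta$. Since $\mathcal X\subset\{|x|\le B\}$, we also have $2BJ_i\ge1$. Outside that set, therefore,
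$$r_x^2\le32\,B^2dJ\varepsilon/\delta.$$
Both remaining claims of (i) follow from Theorem 2.

**Part (ii).** The energies $E_x^{f^*_\varepsilon}$ have uniformly bounded oscillation, so $\mathrm{KL}(\rho_0\|\pi_\varepsilon(\cdot|x))\le C_0/\varepsilon$ for some $C_0\ge1$. Put $a:=\frac12\log(C_0/\varepsilon)$. By entropy decay and Pinsker's inequality, the total variation error at $x$ is at most $\min\{1,e^{a-t/\tau^{\rm LS}_\varepsilon(x)}\}$. Part (i) gives $\mathbb P(\tau_\varepsilon^{\rm LS}>s)\le C_1/s$ for all $s>0$. Hence
$$\mathrm{TV}\big(\pi^{f^*_\varepsilon}_{\varepsilon,t},\pi_\varepsilon\big)\le\int_a^\infty e^{a-u}\,\mathbb P\big(\tau^{\rm LS}_\varepsilon>t/u\big)\,du\le\frac{C_1(a+1)}t.\qquad∎$$

### B.5 Proof of Corollary 1

Proposition 1 and Theorem 3 give (a)⇒(b). The family $(f_\varepsilon^*)$ is equicontinuous, so (b)⇒(c) with $t_\varepsilon=\log^2(1/\varepsilon)$. If (a) fails, then $\Delta>0$, and Theorem 1(iii) contradicts (c). ∎

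## C Details of the illustrations

### C.1 Latent-space costs

Here $p_x(z)=G(z)-x$, and $h_{x,x'}(z)=\langle x'-x,G(z)\rangle$ up to a constant. Since $h_{x,x'}$ is affine in $p$, Proposition 1 shows that $\Delta=0$ exactly when $M$ is convex.

Let $\Sigma=[G(z_0),G(z_1)]$. By the minimax theorem,
$$R_{x,z_0,z_1}(z)=\min_{m\in\Sigma}\ \max_{x'\in\mathcal X}\langle x'-x,G(z)-m\rangle.$$
This is at most $2\varrho\,\mathrm{dist}(G(z),\Sigma)$, and it equals $\varrho\,\mathrm{dist}(G(z),\Sigma)$ when $x$ is the center of $\mathcal X$. Since $G$ is a homeomorphism onto $M$, the bounds on $\Delta$ follow.

### C.2 Power costs

Translate a common interior point to the origin, so that $p_0(y)=|y|^{\theta-2}y$. This map is a homeomorphism of $\mathbb R^d$. For $x'=2se_1$ with $s>0$, the sublevel set $\{h_{0,x'}\le0\}$ in $\mathbb R^d$ is the half-space $\{\langle y,e_1\rangle\le s\}$.

Its image under $p_0$ is a proper closed set containing $\{\langle p,e_1\rangle\le0\}$. If the image were convex, it would be a parallel half-space. Then $|y|^{\theta-2}$ would be constant on $\{\langle y,e_1\rangle=s\}$, which forces $\theta=2$.

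For $\theta\ne2$, choose three points witnessing the failure of convexity at $s=1$ and rescale them. For small $s$ they lie in $\mathcal Y$, and $x'$ lies in $\mathcal X$. Thus Loeper's property fails.

### C.3 Dependence on dimension

On $\mathcal X\times\mathcal Y$ we have $0.4\le1+\langle x,y\rangle\le1.6$. The map $p_x(y)=y/(1+\langle x,y\rangle)$ is projective, with inverse $p\mapsto p/(1-\langle x,p\rangle)$, so $K_x$ is convex. Moreover,
$$h_{x,x'}\circ p_x^{-1}(p)=\log(1+\langle x'-x,p\rangle)$$
has convex sublevel sets. Hence $\Delta=0$. These formulas, their versions with $x$ and $y$ exchanged, and radial cutoffs give regularity with an absolute constant $B$.

First take $\mathbb P=\delta_{e_1/2}$. By (1), the first coordinate $s$ of a sample from $\pi_\varepsilon(\cdot|0)$ has density proportional to
$$(1+\tfrac s4)^{d-1}(1+\tfrac s2)^{-(d-1)/2}=\psi(s)^{(d-1)/2},\qquad\psi(s):=1+\frac{s^2}{16+8s}.$$
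We have $\psi\le225/224$ for $|s|\le\frac14$, and $\psi\ge81/80$ for $\frac12\le|s|\le1$.

Let $g$ be the function $2s+\frac12$ clipped to $[0,1]$. Its variance is at least one quarter of the smaller of the masses of $\{s\le-\frac12\}$ and $\{s\ge\frac12\}$. The integral of $|\nabla g|^2$ is four times the mass of $\{|s|\le\frac14\}$. Thus
$$\varepsilon\,\tau_\varepsilon(0)\ge\frac1{16}\Big(\frac{81\cdot224}{80\cdot225}\Big)^{(d-1)/2}=\frac1{16}(1.008)^{(d-1)/2}.$$

Now let smooth positive sources converge weakly to $\delta_{e_1/2}$, with $\varepsilon$ fixed. The functions $u_\varepsilon$ are uniformly Lipschitz, so the normalized measures $w$ also converge to $\delta_{e_1/2}$. The densities (1) then converge uniformly, and the bound eventually holds with $\frac1{32}$ in place of $\frac1{16}$.
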